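# On Kolmogorov–Arnold Representations with Differentiable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov–Arnold theorem expresses every continuous function of several variables as a short program built from addition and functions of one variable. It does not make these primitives differentiable, even for an analytic target, so autodiff has no guarantee on the resulting program. Classical results on Hilbert's thirteenth problem are often read as saying that this is unavoidable. We show that it is not. Every sufficiently smooth function on a cube is computed exactly by a three-layer Kolmogorov–Arnold network of fixed size whose primitives are differentiable at every point. The first layer is universal and arbitrarily close to linear in the Lipschitz norm. The other two layers are of class $C^s$, for any prescribed $s$. Autodiff on this network is correct at every input and up to order $s$, whatever derivative rules are declared for the nonlinear primitives of the first layer.

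## 1 Introduction

An autodiff system differentiates a program by applying the chain rule to a library of primitives. A library should therefore have two properties: the chain rule should be sound for it, and it should express the functions of interest. Lee, Yu, Rival and Yang [11] studied the first property. They showed that almost-everywhere differentiable primitives can defeat the chain rule, whereas piecewise analytic (PAP) primitives make autodiff correct at almost all inputs.

This paper concerns the tension between the two properties. Kolmogorov [9], following work by himself and Arnold [2], proved that every continuous $f:[0,1]^n\to\mathbb R$ has the form $\sum_j g_j(\sum_i\varphi_{ji}(x_i))$ with continuous $g_j$ and $\varphi_{ji}$. Univariate primitives and addition thus express everything, which is the motivation for Kolmogorov–Arnold networks [12]. But the primitives in this theorem resemble the Cantor-type counterexamples of [11]. Can every smooth function be expressed with univariate primitives that obey the chain rule?

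The usual answer is no, on the authority of Hilbert, Ostrowski and Vitushkin [5, 17, 19]. Their theorems do not cover this question, and we prove that the answer is yes. One more layer suffices. For all $n$ and $s$ there are $N$ and $r$ such that every $C^r$ function satisfies

$$f(x)=\sum_{l=1}^N h_l\Bigl(\sum_{j=1}^N g_{lj}\Bigl(\sum_{i=1}^n\varphi_{ji}(x_i)\Bigr)\Bigr)\qquad\text{for all }x\in[0,1]^n. \tag{1}$$

Here the $\varphi_{ji}$ are fixed functions that are *differentiable everywhere* with bounded derivative, and $g_{lj},h_l\in C^s(\mathbb R)$. In particular, every analytic function of three variables is locally a superposition of differentiable functions of two variables. The impossibility conjectured in Hilbert's thirteenth problem therefore fails for differentiable functions, as it does for continuous ones.

We write $[n]=\{1,\dots,n\}$, use $|\cdot|$ for the maximum norm of a vector and the order of a multi-index, and use $\|\cdot\|$ for the supremum norm. One proof is deferred to the appendix.

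## 2 Challenges

We first make the goal precise, and then examine two plausible ways of reaching it.

**Definition 1 (Differentiable Superposition).** A *superposition* is a finite expression built from input variables, addition and functions of one real variable, called its *primitives*. It is *differentiable* if each primitive is differentiable at every point of its domain.

For a differentiable superposition, the ordinary chain rule makes first-order autodiff correct at every input. One might hope that the weaker guarantee of [11] is easier to obtain.

**Claim 1.** Every analytic function is computed by a program built from addition, conditionals and univariate PAP primitives.

A PAP function may have infinitely many analytic pieces, so it can store a great deal of information. Nevertheless, a counting argument of Hilbert [6] refutes the claim.

**Proposition 1.** *No such program computes $f(x)=\sum_{j\ge1}(x_1/2)^j\,j^{-x_2}$ on $[0,1]^2$.*

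*Proof.* Record the branches and analytic pieces used on each input. There are countably many records, so one occurs on a non-null set. On that set, $f$ agrees with a superposition of finitely many analytic functions, say $N$. By analyticity, they agree on an open set. There, the $(k+1)(k+2)/2$ derivatives of $f$ of order at most $k$ are polynomials in $x_1,x_2$ and $N(k+1)$ derivatives of the primitives. For large $k$ they are algebraically dependent. This contradicts Ostrowski's theorem [15] that $\sum_j x^j j^{-y}$ satisfies no algebraic partial differential equation. ∎

The second approach follows Kolmogorov's proof. An inner function $u$ that is nearly constant on small cells can serve as an address of the cell. One could then look up a Taylor polynomial at that address.

**Claim 2.** On a set of positive measure where $Du=0$, any analytic function can be written as $\sum_{|\alpha|\le k}c_\alpha(u(x))x^\alpha$ with differentiable $c_\alpha$.

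**Proposition 2.** *If an analytic function on $(0,1)^n$ has this form on such a set $E$, then it is a polynomial.*

*Proof.* Put $p_\beta(x)=\sum_\alpha c_\alpha(u(x))\,\partial^\beta x^\alpha$. On $E$, the chain rule gives $\partial_ip_\beta=p_{\beta+1_i}$. Functions that agree almost everywhere on $E$ and are differentiable there have equal derivatives almost everywhere on $E$. By induction, $\partial^\beta f=p_\beta$ almost everywhere on $E$. For $|\beta|>k$ the right side vanishes, so $\partial^\beta f\equiv0$. ∎

The claim could hold only if a lookup turned a zero derivative into a nonzero one. That is precisely the failure of the chain rule in [11, Proposition 3].

We therefore need a layer after the lookup. It will oscillate rapidly in $x$, and turn a very small stored number into a local correction with large high-order derivatives. Infinitely many corrections, made at different scales, must then share finitely many primitives. Each new correction disturbs the old ones by far more than its own size. The constructions in the next section control this interference.

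## 3 Staircase Curves, Tables and Registers

We use one construction for each layer of (1). *Staircase curves* assign addresses to small cells. *Tables* attach data to the addresses. *Registers* hold the data in a form that a fixed trigonometric polynomial can read.

Fix $n\ge2$ and $s\ge1$, and set

$$Q=12n+1,\quad B=2n+3,\quad P=48nQ,\quad L=Bs+2,$$
$$m=8L,\quad b=10BLP,\quad r=5LPb.$$

Constants in $O(\cdot)$ depend only on $n$ and $s$. Let $1/\varepsilon_1$ be an even integer, sufficiently large in terms of these constants. The scales of *stage* $k$ are

$$\varepsilon_{k+1}=\varepsilon_k^b,\qquad \rho_k=\varepsilon_k^P,\qquad \delta_k=\varepsilon_k\rho_k,\qquad \tau_k=\varepsilon_k^3\rho_k,\qquad \sigma_k=\rho_k^B.$$

When $k$ is fixed, we omit it and write $\rho_+=\rho_{k+1}=\rho^b$. Then $\rho_+\ll\sigma\ll\rho^2\ll\tau\ll\delta\ll\rho\ll\sigma_{k-1}$, and each scale is an integer multiple of the smaller ones. Substitution gives

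$$(\rho/\tau)^{4nmQ}=\rho^{-2L},\qquad \sigma_{k-1}^{-r}=\rho^{-b/2},\qquad \sigma_{k-2}^{-r}=\rho^{-1/2},\qquad \sigma_{k-1}^{-4nm}\le\rho^{-1}. \tag{2}$$

A quantity is *negligible* if it is $O(\rho^{5Lb})$. In particular, $\varepsilon^r$, $\rho^{r-b}$ and $(\rho_+/\sigma)^m$ are negligible.

For each $i\in[n]$ we construct curves $\gamma_k=\gamma_{k,i}:[0,1]\to\mathbb R^{5Q}$. The coordinates form $Q$ *channels* $\gamma_k^q\in\mathbb R^5$. Each channel consists of one *address*, two *switches* and two *flags*, in that order. We maintain the following invariant.

> $(\mathrm I_k)$ On each interval $I_j=[j\delta_k,(j+1)\delta_k]\subseteq[0,1]$, all coordinates of $\gamma_{k-1}$, with at most one exception, are constant with values in $\rho_k\mathbb Z$.

**Definition 2 (Staircase Curve).** Let $\gamma_0=0$. No channel is *armed* at stage $0$. Given $\gamma_{k-1}$, define $\gamma_k$ as follows.

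1. *Offsets.* Let $0\le j\le1/\delta$. Channel $q$ is *open at $j$* if $\gamma_{k-1}^q$ is constant, with value in $\rho\mathbb Z^5$, within distance $\delta$ of $j\delta$. It is *ready at $j$* if it is open at $j$ and was armed at $j\delta$ at stage $k-1$. Put
$$o_j^q=\begin{cases}(j\rho^{2i+2},\sigma,\sigma,\tau,\tau)&\text{if $q$ is ready at $j$},\\ (j\rho^{2i+2},\sigma,\sigma,0,0)&\text{if $q$ is open but not ready at $j$},\\ 0&\text{otherwise.}\end{cases}$$

2. *Pauses.* Put $w=5Q\varepsilon$. Let $\delta\, d(t)$ be the distance from $t$ to the nearest midpoint of an interval $I_j$. The *window* of $I_j$ is the part where $d\le w$. Define
$$\theta_k(t)=\min\Bigl\{1,\max\Bigl\{0,\frac{2\log(d(t)/w)}{\log(1/w)}\Bigr\}\Bigr\},\qquad H(t)=\frac{\int_0^t\theta_k}{\int_0^1\theta_k}.$$
Thus $H$ fixes every $j\delta$ and is constant on every window.

3. *Transitions.* Let $o(t)=o_j$ on the stretch outside the windows that contains $j\delta$. Divide the window of $I_j$ into $10Q$ equal slots. In each slot, move at most one coordinate of $o$, using a fixed smooth monotone step function that is flat at both ends.
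   - First, round the exceptional coordinate of $\gamma_{k-1}\circ H+o$, if there is one, to $\rho_+\mathbb Z$.
   - Next, change $o_j^q$ to $o_{j+1}^q$, one channel at a time. Lower the flags to zero, lower the switches to zero, change the address, set the switches, and set the flags.
   - Finally, undo the rounding.

   This takes at most $9Q+2$ slots.

Set $\gamma_k=\gamma_{k-1}\circ H+o$. Channel $q$ is *armed at $t$* at stage $k$ if $\gamma_k^q(t)=\gamma_k^q(j\delta)$ for some $j$ at which $q$ is open.

The offsets lie in $\rho_+\mathbb Z^{5Q}$, and the grid points and slot endpoints lie in $\delta_{k+1}\mathbb Z$. The exceptional coordinate is rounded whenever another coordinate moves. Hence $(\mathrm I_{k+1})$ holds.

Put $M=n+5Qn$ and $\Gamma_k(x)=(x,\gamma_{k,1}(x_1),\dots,\gamma_{k,n}(x_n))\in\mathbb R^M$.

**Proposition 3.** *The curves $\gamma_{k,i}$ have Lipschitz constant $O(\varepsilon_1)$ and converge to curves that are differentiable everywhere on $[0,1]$. The maps $\Gamma_k$ are $1$-Lipschitz, and their limit $\Gamma$ satisfies $\|\Gamma-\Gamma_k\|\le\rho_{k+1}$.*

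The logarithmic shape of $\theta_k$ is what gives differentiability at every point. The proof is in Appendix A.

For $Y\in\mathbb R^M$, let $y^q\in\mathbb R^{3n}$ list the $n$ addresses and $2n$ switches of channel $q$. Let $u(y^q)$ be the sum of these addresses.

**Definition 3 (Cell).** A *$q$-cell* of stage $k$ is a tuple $J=(j_1,\dots,j_n)$ such that channel $q$ of the $i$-th curve is open at $j_i$ for every $i$. It is *ready* if the channel is ready at every $j_i$. We write $Y_J=\Gamma_k(\delta J)$, and write $y_J$ for the part $y^q$ of $Y_J$.

**Proposition 4.** *Let $k\ge2$, $x\in[0,1]^n$ and $\hat Y=\Gamma_k(x)$.*

- *(a) For each $q$, either a switch of channel $q$ in $\hat Y$ lies in $\rho\mathbb Z$, or some $q$-cell $J$ has $|\hat Y-Y_J|\le\delta$ and $|\hat y^q-y_J|\le\sigma$.*
- *(b) For each $q$, either a flag of channel $q$ in $\hat Y$ lies in $\rho\mathbb Z$, or some ready $q$-cell $J$ has $|\hat Y-Y_J|\le\delta$ and $\hat y^q=y_J$.*
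- *(c) For some $q$, all $2n$ flags of channel $q$ in $\hat Y$ lie in $\tau+\rho\mathbb Z$.*
- *(d) Every ready $q$-cell $J$ has a parent: a $q$-cell $J^-$ of stage $k-1$ with $y_{J^-}\in\rho\mathbb Z^{3n}$ and $|y_J-y_{J^-}|\le\rho^2$.*
- *(e) The numbers $u(y_J)$ for distinct $q$-cells are at least $\sigma/\rho$ apart modulo $\rho$.*

*Proof.* Consider one curve and a point $t\in I_j$. The channel containing the exceptional coordinate is open at neither $j$ nor $j+1$. Its other four coordinates therefore stay in $\rho\mathbb Z$, and they include a switch and a flag.

Every other channel equals a constant in $\rho\mathbb Z^5$ plus its offset. If both switch offsets are nonzero, the order of the moves shows that the address is the one at an open index, $j$ or $j+1$. If both flag offsets are nonzero, that index is ready and both switch offsets equal $\sigma$. Applying this to each $x_i$ proves (a) and (b).

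At most three channels fail to be open at both $j$ and $j+1$, and at most one is being changed at $t$. So all but four are armed at $t$. The same bound at stage $k-1$ shows that all but $3+4+4$ channels are ready at both $j$ and $j+1$. Thus all but twelve have both flags in $\tau+\rho\mathbb Z$ at $t$. Since $Q>12n$, this proves (c).

If $J$ is ready, the part $y^q$ of $\Gamma_{k-1}(\delta J)$ equals some $y_{J^-}$, by the definition of "armed". It lies in $\rho\mathbb Z^{3n}$ by openness. Address and switch offsets are at most $\rho^2$, which proves (d).

Finally, $u(y_J)\equiv\sum_i j_i\rho^{2i+2}\pmod\rho$ with $0\le j_i<\rho^{-2}$. These sums are distinct multiples of $\rho^{2n+2}=\sigma/\rho$ in $[0,\rho^2)$, which proves (e). ∎

We turn to the second layer.

**Definition 4 (Ridge Sum).** A *ridge sum* is a function $\sum_v g_v(v\cdot Y)$, where $v$ ranges over integer vectors of norm $O(1)$. The $g_v$ are its *profiles*. It has *size $A$* at stage $k$ if $\|g_v^{(i)}\|\le A\sigma^{-i}$ for all $v$ and all $0\le i\le r$.

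For example, a trigonometric polynomial of period $\rho$, degree $O(1)$ and supremum norm $A$ is a ridge sum of size $O(A)$.

Let $\chi$ be the polynomial of degree $2m-1$ such that $t^m$ divides $\chi(t)$ and $(1-t)^m$ divides $1-\chi(t)$. For $y\in\mathbb R^{3n}$ with switches $S_1,\dots,S_{2n}$, let $s_l\in[-\rho/2,\rho/2)$ represent $S_l$ modulo $\rho$, and put

$$\lambda(y)=\prod_{l=1}^{2n}\chi(s_l/\sigma).$$

On $|y-y_J|\le2\sigma$, this is a polynomial of degree less than $4nm$, and

$$\lambda(y)=1+O\bigl((|y-y_J|/\sigma)^m\bigr). \tag{3}$$

**Proposition 5 (Table).** *For each $q$-cell $J$, let $\pi_J$ be a polynomial of degree less than $r$, with $\pi_J(0)=0$ and coefficients bounded by $A$. There is a ridge sum $T$ on $\mathbb R^{3n}$ of size $O(A)$ such that*

- *(i) $T(y)=\pi_J(\lambda(y))$ whenever $|y-y_J|\le2\sigma$;*
- *(ii) $T(y)=O(A\,|s_l/\sigma|^m)$ for all $y$ and all $l\in[2n]$.*

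*Proof.* Expand $\pi_J(\lambda)=\sum_\beta c_{J\beta}\prod_l(s_l/\sigma)^{\beta_l}$. Then $c_{J\beta}=O(A)$, and $m\le\beta_l<2mr$ for every $l$. Fix a smooth compactly supported $\psi$ that equals $1$ on $|t|\le2n+12nmr$. Let $g_\beta$ be the $\rho$-periodisation of

$$t\longmapsto\sum_J\frac{c_{J\beta}}{|\beta|!}\Bigl(\frac{t-u(y_J)}{\sigma}\Bigr)^{|\beta|}\psi\Bigl(\frac{t-u(y_J)}{\sigma}\Bigr).$$

By Proposition 4(e), the summands and their translates have disjoint supports. So $\|g_\beta^{(i)}\|=O(A\sigma^{-i})$ for $i\le r$. With $\Delta_Sg(t)=g(t+S)-g(t)$, define

$$T(y)=\sum_\beta\bigl(\Delta_{S_1}^{\beta_1}\cdots\Delta_{S_{2n}}^{\beta_{2n}}g_\beta\bigr)(u(y)).$$

Expanding the differences shows that $T$ is a ridge sum of size $O(A)$.

By periodicity, each $S_l$ may be replaced by $s_l$. Under the hypothesis of (i), $g_\beta$ is then evaluated only where it equals the monomial belonging to $J$. A difference of order $|\beta|$ of $t^{|\beta|}/|\beta|!$ is the product of its steps, which proves (i). Part (ii) follows from $\beta_l\ge m$ and $\|\Delta_{s_l}^mg\|\le|s_l|^m\|g^{(m)}\|$. ∎

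A new table will be added to the sum of all older tables. To read the new entry, the third layer must subtract this background, which varies by more than the entry itself. We let auxiliary coordinates store the Taylor coefficients of the background. Those coordinates have backgrounds too, so further coordinates store their coefficients. Each level gains a factor $\rho$, so $r$ levels suffice.

Let $\Omega$ be the set of words of length less than $r$ whose letters are multi-indices $\beta\in\mathbb Z_{\ge0}^{3n}$ with $1\le|\beta|<r$. The empty word $\varnothing$ is the *root*. Fix a real trigonometric polynomial $\ell$ of period $1$ with $\ell(t)=t+O(|t|^r)$. One is obtained by substituting $\sin2\pi t$ into a Taylor polynomial of $\frac1{2\pi}\arcsin$.

**Definition 5 (Register and Reader).** A *register* is a smooth map $Z:\mathbb R^{3n}\to\mathbb R^\Omega$. It is *$\rho$-calibrated at $y^0$* if $Z_\varnothing(y^0)\in\rho\mathbb Z$ and, for each word $\omega\beta\in\Omega$, the number $\ell(Z_{\omega\beta}(y^0)/\rho)$ is the coefficient of $\xi^\beta$ in the Taylor series at $0$ of

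$$\xi\longmapsto\ell\bigl(Z_\omega(y^0+\rho\xi)/\rho\bigr). \tag{4}$$

For $y\in\mathbb R^{3n}$ and $z\in\mathbb R^\Omega$, define

$$R_\omega(y,z)=\ell(z_\omega/\rho)-\sum_\beta R_{\omega\beta}(y,z)\,\ell(y/\rho)^\beta,$$

where $R_\omega=0$ for words of length $r$, and $\ell$ acts coordinatewise on vectors. The *reader* is $R=R_\varnothing$.

The reader is a trigonometric polynomial of period $\rho$, with degree and coefficients $O(1)$. Let $\mathbf 1_\varnothing$ be the unit vector of the root.

**Proposition 6 (Reading).** *Suppose that $Z$ is $\rho$-calibrated at $y^0\in\rho\mathbb Z^{3n}$, and that $\rho^{i-1}\|D^iZ\|\le1$ for $1\le i\le r$. If $|y-y^0|\le2\rho^2$ and $|t|\le\rho^2$, then*

$$R\bigl(y,Z(y)+t\mathbf 1_\varnothing\bigr)=t/\rho+O(\rho^r).$$

*Proof.* Put $\xi=(y-y^0)/\rho=O(\rho)$ and $a_\omega=\ell(Z_\omega(y^0)/\rho)$. Then $\ell(y/\rho)=\xi+O(\rho^r)$. The functions (4) have derivatives $O(1)$ up to order $r$.

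We show that $R_\omega(y,Z(y))=a_\omega+O(\rho^{r-j})$ for words of length $j$. For $j=r-1$ this is the mean value theorem. For smaller $j$, Taylor's theorem and calibration give

$$R_\omega-a_\omega=\sum_\beta(a_{\omega\beta}-R_{\omega\beta})\,\xi^\beta+O(\rho^r),$$

so the assertion follows by downward induction. As $a_\varnothing=0$, we obtain $R(y,Z(y))=O(\rho^r)$.

Adding $t\mathbf 1_\varnothing$ affects only the term $\ell(z_\varnothing/\rho)$. Since $Z_\varnothing(y)/\rho\in\mathbb Z+O(\rho)$, this term changes by $t/\rho+O(\rho^r)$. ∎

## 4 Exact Representation and Correctness of Autodiff

Let $K=\Gamma([0,1]^n)$. We regard a function of $x$ as a function of $Y\in\mathbb R^M$ through the first $n$ coordinates.

**Theorem 7.** *For all $n\ge2$ and $s\ge1$, there are $N$ and $r$ with the following property. For every $\kappa>0$, there are functions $\varphi_{ji}:[0,1]\to\mathbb R$ and $h_l\in C^s(\mathbb R)$ such that:*

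- *(i) Each $\varphi_{ji}$ is differentiable everywhere, and its derivative stays within $\kappa$ of a constant.*
- *(ii) For every $f\in C^r(\mathbb R^n)$ with $\|f\|_{C^r}\le1$, there are $g_{lj}\in C^s(\mathbb R)$ for which (1) holds. Their $C^s$ norms on bounded intervals are bounded independently of $f$.*
- *(iii) The right side of (1) is $F(\Gamma(x))$, where $F(Y)=\sum_lh_l(\sum_jg_{lj}(v_j\cdot Y))$ for fixed integer vectors $v_j$. All derivatives of $F-f$ of order at most $s$ vanish on $K$.*

Extending $f$ from the cube and rescaling the $h_l$ gives (1) for every $f\in C^r([0,1]^n)$.

*Proof.* We first represent $\rho_3^{4L}f$, and rescale at the end.

**The network.** Let $(E_\nu)$ be a basis of the real trigonometric polynomials on $\mathbb R^M$ of period $1$ and degree at most $r\deg\ell$ in each variable. For each *bank* $a\in\{0,1\}$, channel $q$ and index $\nu$, we use a register $Z_{aq\nu}$. Write $Z_{aq}=(Z_{aq\nu})_\nu$. At the start of stage $k\ge3$, the network is

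$$F_k(Y)=\sum_{a,q}\Phi_{aq}\bigl(Y,Z_{aq}(y^q)\bigr)+\sum_{|\alpha|<r}Y^\alpha C_\alpha(Y). \tag{5}$$

The $\Phi_{aq}$, the $C_\alpha$ and the coordinates of the registers are smooth ridge sums, initially zero. At stage $k$, bank $k\bmod2$ is *active* and the other bank is *resting*.

Let $e_k=\rho_3^{4L}f-F_k$, and let $U_k$ be the closed $2\rho_k$-neighbourhood of $K$. We maintain three invariants.

- **(H1)** Each earlier stage $j$ added an increment of size $\rho_j^{L-1}=\rho_j\sigma_j^s$ to each ridge sum. In its resting bank, it left the $\Phi_{aq}$ unchanged, and added to each register coordinate a table with $\pi_J(\lambda)=c_J\lambda$ and $|c_J|\le\rho_{j+1}$.
- **(H2)** $|e_k|\le\rho_k^{4L}$ on $U_k$.
- **(H3)** Each active register of channel $q$ is $\rho_k$-calibrated at $y_J$ for every $q$-cell $J$ of stage $k-1$.

They hold for $k=3$, because zero registers are calibrated everywhere.

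By (H1), the part of any ridge sum contributed by stages up to $j$ has $i$-th derivatives

$$O(\rho_3\,\sigma_j^{1-i})\qquad(1\le i\le r). \tag{6}$$

If $\Phi$ and $Z$ have $i$-th derivatives $O(\sigma_j^{1-i})$ for $1\le i\le r$, then so does $(Y,z)\mapsto\Phi(Y,Z(y^q)+z)$, by the chain rule. In particular, (2) gives $D^re_k=O(\rho^{-b/2})$ on $U_k$. We now carry out stage $k$.

**Step 1: local models of the error.** Let $Y_0$ be within $\rho$ of $K$. On the cube of radius $\rho$ about $Y_0$, the Taylor polynomial of $e_k$ of degree $r-1$ is $O(\rho^{4L}+\rho^{r-b/2})=O(\rho^{4L})$. Equivalence of norms on polynomials gives

$$\rho^{|\alpha|}\,\partial^\alpha e_k(Y_0)=O(\rho^{4L})\qquad(|\alpha|<r). \tag{7}$$

For a ready cell $J$, take the Taylor polynomial at $Y_J$ and replace $Y-Y_J$ by $\rho\,\ell((Y-Y_J)/\rho)$. The result has the form $\sum_\nu c_{J\nu}E_\nu(Y/\rho)$ with $c_{J\nu}=O(\rho^{4L})$. For $|Y-Y_J|\le2\delta$, the replacement costs $O(\varepsilon^r)$ and the Taylor remainder is $O(\rho^{r-b/2})$. Hence

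$$e_k(Y)-\sum_\nu c_{J\nu}E_\nu(Y/\rho)\quad\text{is negligible for }|Y-Y_J|\le2\delta. \tag{8}$$

**Step 2: updating the registers.** We add tables to the coordinates of $Z_{aq}$, so that the updated registers satisfy

$$Z_{aq}^+(y)=Z_{aq}(y)+\lambda(y)z_{aqJ}\qquad\text{for }|y-y_J|\le2\sigma. \tag{9}$$

The constant vectors $z_{aqJ}$ are chosen as follows.

In the active bank, for a ready cell $J$, the root entry of register $\nu$ is $\rho^{-3L}c_{J\nu}=O(\rho^L)$. All other entries are zero, and $z_{aqJ}=0$ if $J$ is not ready.

In the resting bank, we choose entries in $[0,\rho_+)$ so that each updated register is $\rho_+$-calibrated at every $y_J$. We proceed by increasing word length. Since $\lambda(y_J)=1$, each coordinate can be given any value modulo $\rho_+$ at $y_J$, and we give the root the value $0$. Once coordinate $\omega$ is fixed, (4) prescribes the values of $\ell$ for its children $\omega\beta$.

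These prescribed values are attainable. Whatever entries are chosen, the tables have size $O(\rho_+)$, so the updated registers satisfy (6) with $j=k$. The prescribed values are therefore $O(\rho_3)$, and the range of $\ell$ contains a fixed neighbourhood of $0$. This establishes (H3) for stage $k+1$.

For the estimates in the next two steps, fix $Y\in U_{k+1}$. Choose $\hat Y=\Gamma_k(x)$ with $|Y-\hat Y|\le3\rho_+$. We write $A\approx A'$ if $\rho^{2L}(A-A')$ is negligible.

**Step 3: reading the new entries.** Define

$$X_q(Y)=\prod_V\frac{\sin(2\pi V/\rho)}{\sin(2\pi\tau/\rho)},\qquad W_q=\chi(X_q)\prod_{q'<q}\bigl(1-\chi(X_{q'})\bigr),$$

where $V$ ranges over the $2n$ flags of channel $q$. Each quotient is $O(\rho/\tau)$, so $\|W_q\|=O(\rho^{-2L})$ by (2).

By Proposition 4(c), some $q$ has $X_q(Y)=1+O(\rho_+/\tau)$. For this $q$, the factor $1-\chi(X_q(Y))$ is negligible. Since $1-\sum_qW_q=\prod_q(1-\chi(X_q))$, we get

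$$\sum_qW_q(Y)\approx1. \tag{10}$$

In the active bank $a$, add to $\Phi_{aq}$ the trigonometric polynomial

$$\Psi_q(Y,z)=\rho^{3L+1}\,W_q(Y)\sum_\nu R(y^q,z_\nu)\,E_\nu(Y/\rho).$$

It is a ridge sum of size $O(\rho^{L+1})$, and it does not depend on $f$. We claim that

$$\Psi_q\bigl(Y,Z^+_{aq}(y^q)\bigr)\approx W_q(Y)\,e_k(Y). \tag{11}$$

Use the alternatives of Proposition 4(b). If a flag of channel $q$ in $\hat Y$ lies in $\rho\mathbb Z$, one numerator in $X_q(Y)$ is $O(\rho_+/\rho)$. As $t^m$ divides $\chi$, we have $W_q(Y)=O(\rho^{-2L}(\rho_+/\rho)^m)$. Both sides of (11) are then $\approx0$.

Otherwise, some ready cell $J$ has $|Y-Y_J|\le2\delta$ and $|y^q-y_J|\le3\rho_+$. By (3), $\lambda(y^q)-1$ is negligible. Proposition 6 applies at $y^0=y_{J^-}$, by (H3), (6) and Proposition 4(d). Together with (9), it shows that

$$\rho^{3L+1}R\bigl(y^q,Z^+_{aq\nu}(y^q)\bigr)-c_{J\nu}$$

is negligible. Now (8) gives (11). Summing over $q$ and using (10), we obtain

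$$\sum_q\Psi_q\bigl(Y,Z^+_{aq}(y^q)\bigr)\approx e_k(Y). \tag{12}$$

**Step 4: cancelling the interference.** Updating the registers also changes the output of the old third layer. For either bank $a$, with $\Phi_{aq}$ as it was at the start of the stage, this change is

$$\mathcal I_{aq}(Y)=\Phi_{aq}\bigl(Y,Z^+_{aq}(y^q)\bigr)-\Phi_{aq}\bigl(Y,Z_{aq}(y^q)\bigr).$$

We cancel it using the $C_\alpha$. For each $q$-cell $J$, take the Taylor polynomial of degree $r-1$ at $(Y_J,0)$ of

$$G(Y,z)=\Phi_{aq}\bigl(Y,Z_{aq}(y^q)+z\bigr)-\Phi_{aq}\bigl(Y,Z_{aq}(y^q)\bigr).$$

Since $G(Y,0)=0$, each monomial contains a coordinate of $z$. Substituting $z=\lambda z_{aqJ}$ therefore gives a polynomial $\sum_{|\alpha|<r}Y^\alpha\pi_{J\alpha}(\lambda)$ with $\pi_{J\alpha}(0)=0$. We claim that its coefficients are $O(\rho^{L-1/2})$.

*Resting bank.* By (6) and (2), the derivatives of $G$ up to order $r$ are $O(\sigma_{k-1}^{-r})=O(\rho^{-b/2})$. Since $|z_{aqJ}|\le\rho^b$, the coefficients are $O(\rho^{b/2})$, which suffices.

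*Active bank.* If $J$ is not ready, then $z_{aqJ}=0$ and the polynomial is zero. Suppose $J$ is ready. This bank was resting at stage $k-1$, so all its increments come from stages up to $k-2$, except for the tables added to its registers at stage $k-1$.

The cube $|y-y_J|\le2\sigma$ lies within $2\sigma_{k-1}$ of $y_{J^-}$. On this cube, those tables are polynomials of degree less than $4nm$, and all their derivatives are $O(\rho\,\sigma_{k-1}^{-4nm})=O(1)$. Hence, for $y^q$ in this cube, the derivatives of $G$ up to order $r$ are $O(\sigma_{k-2}^{-r})=O(\rho^{-1/2})$. As $z_{aqJ}=O(\rho^L)$, the claim follows. This estimate is the reason for using two banks.

Let $T_{aq\alpha}$ be the table for $(\pi_{J\alpha})_J$. It has size $O(\rho^{L-1/2})$. Subtract $\sum_{a,q}T_{aq\alpha}(y^q)$ from $C_\alpha$. We have

$$\mathcal I_{aq}(Y)\approx\sum_\alpha Y^\alpha T_{aq\alpha}(y^q). \tag{13}$$

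To see this, use Proposition 4(a). If a switch of channel $q$ in $\hat Y$ lies in $\rho\mathbb Z$, all new tables of that channel are negligible at $y^q$, by Proposition 5(ii). Since $\Phi_{aq}$ is $O(1)$-Lipschitz, both sides of (13) are negligible.

Otherwise, some $q$-cell $J$ has $|Y-Y_J|\le2\delta$ and $|y^q-y_J|\le2\sigma$. By (9) and Proposition 5(i), the two sides of (13) are $G$ and its Taylor polynomial, evaluated at $(Y,\lambda(y^q)z_{aqJ})$. Both vanish if $z_{aqJ}=0$. If not, the point is within $\rho$ of $(Y_J,0)$, and the derivative bounds above make the remainder $O(\rho^{r-b/2})$. This proves (13).

By (12) and (13), $F_{k+1}(Y)-F_k(Y)\approx e_k(Y)$. Thus

$$|e_{k+1}|=O(\rho^{5Lb-2L})\le\rho^{4Lb}=\rho_{k+1}^{4L}\qquad\text{on }U_{k+1}.$$

Every increment of this stage has size $O(\rho^{L-1/2})\le\rho^{L-1}$. So (H1) and (H2) hold for stage $k+1$, and the induction is complete.

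**Step 5: the limit.** By (H1), the increment of each profile at stage $k$ has $C^s$ norm at most $\rho_k$. The ridge directions lie in fixed finite sets. Hence all profiles converge in $C^s(\mathbb R)$, and $F_k$ converges locally in $C^s$ to a function $F_\infty$ of the form (5). Put $F=\rho_3^{-4L}F_\infty$. Since $4L>s$, letting $k\to\infty$ in (7) shows that the derivatives of $F-f$ of order at most $s$ vanish on $K$.

It remains to put $F$ in the stated form. The argument of each profile of $\Phi_{aq}$ is a ridge sum in $Y$. Each monomial $Y^\alpha$ is a ridge sum, by polarisation, and

$$Y^\alpha C_\alpha=\tfrac14(Y^\alpha+C_\alpha)^2-\tfrac14(Y^\alpha-C_\alpha)^2.$$

Thus $F(Y)=\sum_lh_l(\sum_jg_{lj}(v_j\cdot Y))$, with a number of terms depending only on $n$ and $s$. Each $h_l$ is a fixed multiple of $t^2$ or of a profile of some $\Phi_{aq}$, so it is independent of $f$.

Finally, $v_j\cdot\Gamma(x)=\sum_i\varphi_{ji}(x_i)$, where $\varphi_{ji}(t)$ is a linear combination of $t$ and the coordinates of the $i$-th limit curve, with coefficients $O(1)$. Proposition 3 gives (i) when $\varepsilon_1$ is small enough in terms of $\kappa$. ∎

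Part (iii) says that the network is insensitive, to order $s$, to the outputs of the staircase curves. This gives more than the chain rule alone. Consider the program that evaluates each coordinate of each curve once and then evaluates $F$. Taylor-mode autodiff runs it after replacing each primitive by the polynomial formed from its value and its declared derivatives.

**Corollary 8.** *The program is a differentiable superposition that computes $f$. If the true derivatives are declared for the primitives of $F$, then Taylor-mode autodiff returns all derivatives of $f$ up to order $s$ at every $x\in[0,1]^n$. This holds whatever real numbers are declared as derivatives of the staircase curves.*

*Proof.* The first statement follows from Theorem 7 and Proposition 3. Autodiff returns the derivatives at $x$ of $F\circ\tilde\Gamma$, where $\tilde\Gamma$ is a polynomial map with $\tilde\Gamma(x)=\Gamma(x)$ whose first $n$ coordinates are the identity. By Theorem 7(iii), these agree up to order $s$ with the derivatives of $f\circ\tilde\Gamma=f$. ∎

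**Remark 1 (PAP Primitives).** Proposition 1 excludes exact PAP representations, but Theorem 7 gives PAP approximations of fixed width and depth. Replace each staircase curve by its linear interpolant on $G$ equal intervals. This moves $\Gamma(x)$ by at most $1/G$, so by (iii) it changes the output by $O(G^{-s})$. Replacing the $C^s$ primitives by piecewise polynomials with $G$ pieces costs another $O(G^{-s})$. The constants here also depend on $\varepsilon_1$. Liu et al. [12] obtain rates of this kind under the assumption that a smooth representation exists. Here the only assumption is $f\in C^r$.

## 5 Related Work and Discussion

Soundness of autodiff for non-smooth programs has been established through PAP functions [11], conservative fields [3], and semantics for higher-order recursive languages [7, 13]. These works start from a class of primitives and prove correctness almost everywhere. We start from the target function and construct primitives for which correctness holds everywhere. The freedom to declare derivatives in Corollary 8 parallels the freedom in choosing the intensional derivatives of [11], but it is not confined to a null set.

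The closest positive result known to us is due to Fridman [4], who made Kolmogorov's inner functions Lipschitz; see also [1]. The outer functions there are only continuous. Schmidt-Hieber [18] transfers Hölder regularity to an outer function by using a discontinuous inner function. Song et al. [19] obtain $C^2$ primitives in an approximate representation. Theorem 7 is exact, and all its primitives are differentiable.

There are three classical negative results, surveyed in [22]. Hilbert and Ostrowski exclude analytic primitives. Vitushkin [20] excludes primitives that are too smooth relative to the target. Vitushkin [21] also shows that sums $\sum_jp_j\cdot g_j(q_j)$, with fixed continuous $p_j$ and fixed $C^1$ functions $q_j$, miss some analytic functions. None of these applies to (1), whose primitives have finite smoothness, whose targets are much smoother, and whose dependence on the $g_{lj}$ is nonlinear.

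Several ingredients of the proof are borrowed. Redundant channels that encode cells by sums come from Kolmogorov [9], and keeping their transitions apart to obtain a Lipschitz bound follows Fridman [4]. Everywhere differentiable functions with densely vanishing derivatives are classical [8, 16]. Storing Taylor coefficients and retrieving them with periodic functions appears in neural approximation theory [23]. Rapidly shrinking scales that offset a loss of derivatives come from Nash–Moser iteration [14]. To our knowledge, the new elements are the insensitivity to the first layer, the calibrated registers, and the cancellation of interference with two banks.

The result has limits. The derivatives of the $\varphi_{ji}$ have arbitrarily small oscillation, but we do not make them continuous. The theorem therefore does not decide the corresponding problem for $C^1$ primitives. Our smoothness requirement is $r\le Cn^7s^2$ for an absolute constant $C$, whereas comparing metric entropies [10] gives only the necessary condition $r\ge ns$. The width and the constants are very large, and we make no claim about training such networks.

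## Broader Impact

This work is theoretical. It clarifies what differentiable programs with univariate primitives can express, and we foresee no direct societal effect.

## Appendix A. Proof of Proposition 3

Fix one of the $n$ curves.

**Uniform estimates.** Each slot lasts $\varepsilon\delta$ and moves a coordinate by at most $\tau=\varepsilon^2\delta$. Hence $\|o\|\le\tau$, $\|o'\|=O(\varepsilon)$ and $\|o''\|=O(1/\delta)$. Since $\theta_k=1$ where $d\ge\sqrt w$, we have $\int_0^1\theta_k\ge1-2\sqrt w$. Thus $H'=(1+O(\sqrt\varepsilon))\theta_k$, and $H'$ has Lipschitz constant $O(1/(\varepsilon\delta))$. Also $|H(t)-t|\le\delta$.

Induction using $\gamma_k'=(\gamma_{k-1}'\circ H)H'+o'$ now gives

$$\|\gamma_k'\|=O(\varepsilon_1)\le1,\qquad \operatorname{Lip}(\gamma_k')\le\rho_k^{-2}.$$

Consequently $\|\gamma_k-\gamma_{k-1}\|\le2\delta_k$. The curves converge to a limit $\gamma$ with $\|\gamma-\gamma_k\|\le3\delta_{k+1}\le\rho_{k+1}$. Since $\delta_k\rho_{k-1}^{-2}\le\varepsilon_k$, we also have, uniformly in $t$,

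$$\gamma_k'(t)=\theta_k(t)\,\gamma_{k-1}'(t)+O(\sqrt{\varepsilon_k}). \tag{14}$$

**Convergence of derivatives.** Fix $t\in[0,1]$. By (14),

$$(1-\theta_k(t))\,|\gamma_{k-1}'(t)|\le|\gamma_{k-1}'(t)|-|\gamma_k'(t)|+O(\sqrt{\varepsilon_k}).$$

The left side is therefore summable in $k$. It follows that $\gamma_k'(t)$ converges to some vector $p$, and that

$$(1-\theta_k(t))\,|\gamma_{k-1}'(t)|\longrightarrow0. \tag{15}$$

**Averages of $\theta_k$.** Let $I\subseteq[0,1]$ be an interval with endpoint $t$, and let $\bar\theta_k$ be the average of $\theta_k$ over $I$. We claim that

$$\theta_k(t)-\eta_k\le\bar\theta_k\le1, \tag{16}$$

where $\eta_k\to0$ independently of $t$ and $I$.

Put $\Lambda=\log(1/w)\ge2$ and $E=\{t'\in I:d(t')<d(t)/\Lambda\}$. If $E$ is nonempty, then $|I|\ge\delta d(t)/2$. The set $E$ is covered by at most $|I|/\delta+2$ intervals of length $2\delta d(t)/\Lambda$. Since $d(t)\le1/2$, its measure is at most $9|I|/\Lambda$. On $I\setminus E$, the definition of $\theta_k$ gives $\theta_k\ge\theta_k(t)-2(\log\Lambda)/\Lambda$. So (16) holds with $\eta_k=(9+2\log\Lambda)/\Lambda$.

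**Differentiability.** Let $t'\to t$, and choose $k$ with $\rho_{k+1}\le|t'-t|<\rho_k$. Let $I$ be the interval between $t$ and $t'$.

Replacing $\gamma$ by $\gamma_k$ changes the difference quotient over $I$ by at most $6\delta_{k+1}/\rho_{k+1}=6\varepsilon_{k+1}$. On $I$, the function $\gamma_{k-1}'$ varies by at most $\rho_k\rho_{k-1}^{-2}$. Both bounds tend to zero. Averaging (14) over $I$ therefore gives

$$\frac{\gamma(t')-\gamma(t)}{t'-t}-\bar\theta_k\,\gamma_{k-1}'(t)\longrightarrow0.$$

By (15) and (16), $(1-\bar\theta_k)|\gamma_{k-1}'(t)|\to0$. The difference quotient thus converges to $p$, so $\gamma$ is differentiable at $t$. ∎
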